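# Crossing the Stability Threshold Can Increase Region Counts Polynomially

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are thought to bias neural networks toward simple decision boundaries. Li et al. (2025) measure this simplicity by the region count between training points. They prove an upper bound proportional to $1/\eta$, where $\eta$ is the learning rate, for two-layer ReLU networks with fixed output weights. We show that in the same model a larger learning rate can produce polynomially more regions. Take a fixed number of orthonormal inputs, width $p$ and standard Gaussian initialization, and let $\eta_c$ be the stability threshold. For $\eta\le(1-p^{-1/3})\eta_c$, the trained network has a region count that is bounded in probability. For $\eta=(1+\varepsilon)\eta_c$, with $\varepsilon$ small and $\varepsilon\gg p^{-1/14}$, the count is $\Omega(1/\varepsilon)$ with high probability, and this is tight up to a factor $\log^2p$. Hence region count is not monotone in the learning rate, and the known bound cannot be improved to $o(\eta^{-1/14})$, even for typical training runs.

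## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is found. Li et al. (2025) describe this implicit bias by the *region count*: the number of connected pieces of constant predicted label on a segment or simplex spanned by training points. In their experiments, larger learning rates give smaller counts. To explain this, they prove that a two-layer ReLU network at the edge of stability has average count $O(N/(r^2\eta))$ on segments. Here $N$ is the sample size and $r$ is a lower bound on the input norms.

Their proof applies to every weight vector of small sharpness, whether or not training would find it. One may therefore hope for more along gradient descent (GD) from a random initialization. The count might decrease with $\eta$. On data as simple as two orthogonal points, it might even be bounded independently of $\eta$.

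We show that both strengthenings are false. Just above the stability threshold, GD oscillates for many steps, and the trained function keeps a record of these oscillations as decision regions.

Our contributions, for Gaussian initialization and a fixed number of orthonormal inputs, are the following.

1. At $\eta=(1+\varepsilon)\eta_c$, with $\varepsilon$ small and $p\gg\varepsilon^{-14}$, every segment between distinct training points has $\Omega(1/\varepsilon)$ regions with high probability. A suitable $\varepsilon$ gives $\Omega(\eta^{-1/14})$ regions.
2. We prove an upper bound that matches up to $\log^2p$, and a constant bound for $\eta\le(1-p^{-1/3})\eta_c$.
3. We give an explicit asymptotic formula for the trained network on the part of the segment where these regions are found.

## 2 Related Works

**Region Counts of Neural Networks.** Somepalli et al. (2022) count decision regions on planes through training points. The closest work to ours is Li et al. (2025), whose model and definition we use. Their example for tightness has alternating labels on a line, so the labels force the regions at every learning rate. In our example the data do not force them, and two training points suffice. Hanin and Rolnick (2019) and Safran et al. (2022) bound numbers of linear regions at initialization and under gradient flow, respectively.

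**Implicit Bias of Stable Minima.** Stability bounds a weighted variation norm of a two-layer network (Mulayoff et al., 2021; Qiao et al., 2024). Liang et al. (2025a,b) show limits of this regularization by constructing stable networks from rarely active neurons. Those lower bounds show that certain weights exist. Ours concerns the weights that GD reaches with high probability.

**Dynamics Above the Stability Threshold.** Above the threshold, the loss can first grow and then converge, which is the catapult of Lewkowycz et al. (2020). Cohen et al. (2021) document the related edge of stability. Meltzer et al. (2023) prove catapults for several models and observe that ReLU activations become sparser. Ahn et al. (2023) show that large steps can produce threshold neurons. The trajectory we study is a catapult, and our subject is the decision boundary it leaves behind.

## 3 Motivation

Fix a training input. Slightly above the threshold, its residual changes sign at every step and grows slowly. Each swing switches off a thin layer of neurons, and successive layers have opposite output weights. The sharpness falls until the growth stops.

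A neuron that is switched off keeps the small negative preactivation at which it landed. The depths of these layers first increase and then decrease, over about $1/\varepsilon$ steps. As we move from this input toward another one, the layers become active again in order of depth, and they bend the function in alternating directions.

These bends are small, and any smooth trend in the function could hide them. The main work is to prove that the trends cancel to high order, so that the bends decide the predicted label.

## 4 Preliminary

Following Li et al. (2025), let

$$f_W(x)=\sum_{k=1}^pa_k\sigma(w_k^\top x),\qquad L(W)=\frac1{2N}\sum_{i=1}^N(f_W(x_i)-y_i)^2,$$

where $\sigma$ is the ReLU. The $a_k$ are independent uniform signs and are not trained. GD is the iteration $W_{t+1}=W_t-\eta\nabla L(W_t)$, and $W_\infty$ denotes its limit.

**Definition 4.1 (Region Count).** $R(x_i,x_j,W)$ is the number of maximal intervals of the segment $[x_i,x_j]$ on which the prediction $\mathbf 1[f_W>0]$ is constant.

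**Assumption 4.2.** The number $N\ge2$ is fixed, the inputs are orthonormal, and $y_i\in\{\pm1\}$. The initial weights $w_k$ are independent $\mathcal N(0,I)$ vectors, independent of the signs. The number $2N/\eta$ is not an integer.

The gradients $\nabla_Wf_W(x_i)$ are orthogonal. The sharpness $\lambda_{\max}(\nabla^2L)$ is therefore the largest number of neurons active at one input, divided by $N$. It starts near $p/(2N)$, so we define the threshold

$$\eta_c=4N/p.$$

Constants, including those in $O(\cdot)$, depend only on $N$. We write $X=O_{\mathbb P}(m)$ if $X/m$ is bounded in probability as $p\to\infty$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$.

## 5 Region Counts Jump Above the Stability Threshold

### 5.1 Main Results

**Theorem 5.1 (Lower Bound).** There are $c,C,\varepsilon_0>0$ with the following property. Under Assumption 4.2, let $\eta=(1+\varepsilon)\eta_c$ with $0<\varepsilon\le\varepsilon_0$. With probability at least $1-C/(\varepsilon^7\sqrt p)$, GD converges to zero loss and

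$$R(x_i,x_j,W_t)\ge c/\varepsilon$$

for all $i\ne j$ and all sufficiently large $t$, including $t=\infty$. For these $t$ the sharpness lies in $[(2-C\varepsilon^7)/\eta,\;2/\eta)$.

**Theorem 5.2 (Upper Bounds).** Under Assumption 4.2, let $p\to\infty$. In both cases below, GD converges to zero loss with probability tending to one.

(a) If $\eta\le(1-p^{-1/3})\eta_c$, then $R(x_i,x_j,W_\infty)=O_{\mathbb P}(1)$.

(b) If $\eta=(1+\varepsilon)\eta_c$ with $0<\varepsilon\le\varepsilon_0$ and $p\varepsilon^{14}\to\infty$, then $R(x_i,x_j,W_\infty)=O_{\mathbb P}(\varepsilon^{-1}\log^2p)$.

Take $\varepsilon$ to be a large constant times $p^{-1/14}$. At learning rate $(1-\varepsilon)\eta_c$, the average region count is bounded in probability. At $(1+\varepsilon)\eta_c$, with probability at least $0.99$ it is

$$\Omega(p^{1/14})=\Omega(\eta^{-1/14}).$$

The ratio of these two learning rates tends to one. Both runs satisfy the assumptions of Li et al. (2025): the inputs have norm one, no preactivation vanishes (Appendix A.1), and the sharpness is $\Theta(1/\eta)$.

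### 5.2 Proof Outline

The proofs are in Appendix A. They begin by showing that the amplitude of the oscillation follows a logistic curve, which we compute to second order. This determines the layers of inactive neurons and leads to a formula for the network.

Let $P$ be the cubic Euler spline (Schoenberg, 1973), normalized by

$$P(x)=\tfrac18-\tfrac34x^2+\tfrac12|x|^3\quad(|x|\le1),\qquad P(x+1)=-P(x).$$

For $\theta\in[1/100,1/4]$ and a real number $t_0$, put

$$s=4\varepsilon(1+\varepsilon)\theta(1-\theta),\qquad t_\pm=t_0+\log(\theta(1-\theta))\pm\frac{1-\varepsilon}{2\varepsilon}\log\frac{1-\theta}{\theta}.\tag{1}$$

**Lemma 5.3 (Shape of the Trained Network).** Fix $c_0\in(0,1]$ and $i\neq j$. Under Assumption 4.2, let $\eta=(1+\varepsilon)\eta_c$, where $\varepsilon>0$ is small enough in terms of $c_0$ and $\delta:=c_0\varepsilon^7\ge p^{-1/2}$. There is a $\sigma$-field $\mathcal F$ that determines a number $t_0$, a sign, and the event $\mathcal G(\delta)$ of Appendix A.1. On that event, uniformly in $\theta$,

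$$\mathbb E[f_{W_\infty}(x_i+sx_j)\mid\mathcal F]=\pm p\varepsilon^8\big[\kappa(\theta)\big(P(t_-)+P(t_+)\big)+O(c_0)\big],$$

$$\operatorname{Var}[f_{W_\infty}(x_i+sx_j)\mid\mathcal F]=O(p\varepsilon^2).$$

Here $\kappa(\theta)=\frac83\sqrt{\pi/2}\,\theta^2(1-\theta)^2(1-2\theta)^3$.

The two splines come from the rising and falling sides of the sequence of layer depths. The term $\log(\theta(1-\theta))$ in (1) prevents them from cancelling throughout. The signal $p\varepsilon^8$ exceeds the noise $\sqrt p\,\varepsilon$ when $\varepsilon\gg p^{-1/14}$, which gives Theorem 5.1. For Theorem 5.2, we approximate the network by a function with few monotone pieces and average over a random offset.

## 6 Robustness to the Choice of Inputs

Exact orthogonality is not essential.

**Proposition 6.1.** Replace the orthonormal inputs by independent uniform points on the unit sphere of $\mathbb R^d$. The convergence statements and the bounds on $R(x_i,x_j,W_\infty)$ in Theorems 5.1 and 5.2 remain valid in the limit $d\to\infty$, taken first with $p$ and $\eta$ fixed.

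The proof uses continuity and gives no rate in $d$.

## 7 Conclusions and Future Directions

On orthonormal data, a small increase in the learning rate can raise the region count from bounded to polynomial in the width. Within the window of Theorem 5.2(b), the count then falls like $1/\varepsilon$ up to logarithms, which is the direction Li et al. (2025) observe.

Our result is asymptotic. The regions are thin, the required widths are very large, and we make no claim about test error. It limits what can be proved in this model and does not dispute the experiments.

For fixed $N$ and Gaussian initialization, the best exponent of $1/\eta$ in the bound of Li et al. lies between $1/14$ and $1$. Its value is open. So are the counts for $0<\varepsilon\ll p^{-1/14}$, for learning rates far above the threshold, and for trained output weights.

## A Proof

### A.1 Reduction to One Input

Put $h=\eta/N$. By orthogonality, the preactivations at different inputs evolve separately. Fix an input $(x,y)$, and let $z_k$ be its initial preactivations. An inactive preactivation never moves. A neuron that is still active at time $t$ has preactivation $z_k+a_kb_t$, where

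$$b_0=0,\qquad b_{t+1}=b_t-\rho_t,\qquad\rho_t=h(f_{W_t}(x)-y).$$

Let $n_t$ be the number of active neurons, which is nonincreasing. The update of the preactivations is piecewise affine with determinant $1-hn_t$. This is nonzero because $2/h\notin\mathbb Z$. Every iterate therefore has a density, and almost surely no preactivation or residual is ever zero.

As $b$ moves from $b_t$ to $b_{t+1}$, the output has slope between $n_{t+1}$ and $n_t$. Thus

$$\rho_{t+1}=-(1+\lambda_t)\rho_t,\qquad hn_{t+1}-2\le\lambda_t\le hn_t-2.\tag{2}$$

In particular, $\lambda_t$ is nonincreasing.

Let $p_\pm$ count the neurons with $a_k=\pm1$, and let $F_\pm$ be the empirical distribution function of their $z_k$. For $0<\delta\le1$, let $\mathcal G(\delta)$ be the event that, at every input and for both signs,

$$|p_\pm-p/2|\le p\delta,\quad|f_{W_0}(x)-y|\le p\delta,\quad\|F_\pm-\Phi\|_\infty+\|F_\pm-\Phi\|_1\le\delta,\quad\sum_kz_k^2\le2p.$$

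Both norms have expectation $O(p^{-1/2})$. The Markov and Chebyshev inequalities give $\mathbb P(\mathcal G(\delta))\ge1-C/(\delta\sqrt p)$.

**Lemma A.1.** Suppose that $\eta\le\eta_c$, $hn_0<2$ and $\delta$ is small. On $\mathcal G(\delta)$, we have $|b_t|\le7\delta$ for all $t$, and $\rho_t\to0$ geometrically.

*Proof.* While $\lambda_t\ge-1$, the steps alternate and shrink. So $b_t$ stays between $0$ and $b_1$, and $|b_1|\le4\delta$. Once $\lambda_t<-1$, the residual keeps its sign and $b_t$ moves monotonically. While $|b|\le7\delta$, more than $p/3$ neurons are active. The residual $f-y$ has size at most $p\delta$, so $b$ travels at most $3\delta$ in this second phase. Eventually $n_t$ is constant with $0<hn_t<2$, and (2) gives convergence. ∎

### A.2 The Trajectory Above the Threshold

Let $\eta=(1+\varepsilon)\eta_c$ and $e(u)=2(1+\varepsilon)Q(u)-1$. The root of $e$ is $A=\sqrt{\pi/2}\,\varepsilon(1+O(\varepsilon))$. Define

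$$\tau(x)=\frac{1-\varepsilon}{2\varepsilon}\log\frac{x}{1-x}+\log(x(1-x)).$$

Call a sequence *slow* if its $m$-th differences are $O(\varepsilon^m)$ for $0\le m\le6$. A function with bounded derivatives, applied to slow sequences, gives a slow sequence. The same holds with any smaller order in place of six. To see this, interpolate each sequence on $m+1$ consecutive indices by Newton's formula. The $l$-th derivative of the interpolant is $O(\varepsilon^l)$, and the chain rule applies.

**Lemma A.2.** Let $\varepsilon$ be small, $0<\delta\le\varepsilon^7$ and $\zeta=\delta/\varepsilon$. Write $A_t=|b_t|$ and $A_{-1}=0$. On $\mathcal G(\delta)$ there is a time $T$ with the following properties.

1. The numbers $b_1,\dots,b_T$ alternate in sign, and $o_t:=A_t-A_{t-2}>0$ for $1\le t\le T$. The step that ends at time $t$ switches off exactly the neurons with $a_k=-\operatorname{sign}b_t$ and $z_k\in(A_{t-2},A_t]$. It leaves them at $z_k-A_t$. No neuron is switched off after time $T$.
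2. Both $A_T$ and $A_{T-1}$ equal $A+O(\delta)$, and $\sup_tA_t\le A+O(\delta)$. Also $2-O(\delta)\le hn_T<2$, $\rho_t\to0$ geometrically, and $b_\infty=O(\delta)$.
3. There is an interval $J\subset[10,T]$ of $O(\varepsilon^{-1}\log(1/\zeta))$ times on which $A_t$ and $o_t/\varepsilon^2$ are slow. The $o_t$ with $t$ outside $J$, or within ten steps of its ends, sum to $O(\delta)$.
4. Put $\beta_t=(A_t+(-1)^tA_1/2)/A$. For $4\le t\le T$,
$$o_t=4\varepsilon(1+\varepsilon)A\big[\beta_{t-2}(1-\beta_{t-2})+O(\varepsilon^2)\big].$$
There is a $t_0$ such that, for these $t$, $\tau(\beta_{t-2})=t-t_0+O(\varepsilon)$ whenever $\beta_{t-2}\in[\frac1{200},\frac{199}{200}]$.

*Proof.* **Part 1.** Since $A_1=O(\delta)$, we have $\lambda_0=2\varepsilon+O(\delta)>0$. Let $T-1$ be the first index with $\lambda_{T-1}\le0$. It exists, since otherwise $n_t$ would eventually be constant while $b_t$ oscillated with geometrically growing amplitude.

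The steps $\rho_0,\dots,\rho_{T-1}$ alternate and grow in length. Hence each $b_t$ with $1\le t\le T$ is a new extreme on its side of zero. This proves part 1 up to time $T$.

**The recursion.** Let $q_t(u)$ be $h$ times the number of neurons with $z_k>u$ in the sign class that loses neurons at times of the parity of $t$. On $\mathcal G(\delta)$, $q_t=1+e+O(\delta)$. For $1\le t<T$, we have $|\rho_t|=A_t+A_{t+1}$. Writing the sums of active preactivations as integrals of tail counts gives

$$A_t+A_{t+1}=(-1)^tA_1+(A_t+A_{t-1})q_{t-1}(A_{t-1})+\int_0^{A_t}q_t-\int_0^{A_{t-1}}q_{t-1}.$$

Therefore

$$A_{t+1}-A_t=(-1)^tA_1+(A_t+A_{t-1})e(A_{t-1})+\int_{A_{t-1}}^{A_t}e+O(\delta(A_t+A_{t-1})).$$

Put $\bar e(x)=e(Ax)/\varepsilon$. On bounded intervals its derivatives are bounded uniformly in $\varepsilon$. Since $\bar e(0)=1$, $\bar e(1)=0$ and $\bar e''=O(\varepsilon^2)$, we have $\bar e(x)=(1-x)(1+O(\varepsilon^2))$.

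Let $\gamma_t=\beta_t-\beta_{t-1}$, so that $\gamma_1=0$. Note that $\beta_t\ge-O(\zeta)$. As long as $\beta_t,\beta_{t-1}\le2$,

$$\gamma_{t+1}=\varepsilon H(\beta_t,\beta_{t-1})+O(\varepsilon\zeta),\qquad H(x,x')=(x+x')\bar e(x')+\int_{x'}^x\bar e.\tag{3}$$

With $g(x)=2x\bar e(x)$, we have $H(\beta_t,\beta_{t-1})=g(\beta_t)+O(|\gamma_t|)$. Also $|g(\beta_t)|\le|g(\beta_{t+1})|+O(|\gamma_{t+1}|)$. Induction gives $|\gamma_t|\le2\varepsilon|g(\beta_t)|+C\varepsilon\zeta$, and hence

$$\gamma_{t+1}=2\varepsilon\beta_t(1-\beta_t)(1+O(\varepsilon))+O(\varepsilon\zeta).\tag{4}$$

By (4), the inequality $\beta_t\le1+C'\zeta$ is preserved for a large constant $C'$. So (3) and (4) hold for all $1\le t<T$.

**Part 2.** We have just shown $A_T,A_{T-1}\le A+O(\delta)$. On the other hand,

$$0\ge\lambda_{T-1}\ge hn_T-2=e(A_T)+e(A_{T-1})+O(\delta).$$

Since $e'\le-c$ near zero, both amplitudes equal $A+O(\delta)$, and $hn_T\ge2-O(\delta)$. Assumption 4.2 gives $hn_T\ne2$. By (2), the later steps alternate without growing. They stay between $b_{T-1}$ and $b_T$, switch off no neuron, and decay geometrically. In the limit,

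$$0=f_{W_0}(x)-y+n_Tb_\infty-\sum_{k\text{ switched off}}a_kz_k.$$

The two sign classes contribute $\pm\frac p2\int_0^Az\phi(z)\,dz+O(p\delta)$ to the last sum. So $b_\infty=O(\delta)$.

**Part 3.** Let $J=\{t\le T:K\zeta\le\beta_t\le1-K\zeta\}$ for a large constant $K$. Then $\beta_t<K\zeta$ for $t\le10$, and $\beta_T>1-K\zeta$. By (4), $\beta_t$ increases on $J$ by $\Theta(\varepsilon\beta_t(1-\beta_t))$ per step. Once it exceeds $1-K\zeta$, it stays above that value. So $J$ is an interval of the stated length. The sums of $o_t$ at either end telescope to $O(A\zeta)=O(\delta)$.

Suppose that the differences of $\beta$ of each order $l\le m$ are $O(\varepsilon^l)$, where $m\le6$. The same then holds for $H(\beta_t,\beta_{t-1})$. Since $\zeta\le\varepsilon^6$, (3) gives the bound at order $m+1$. Each round loses one initial index, so on $J$ both $\beta_t$ and $(\gamma_t+\gamma_{t-1})/\varepsilon$ are slow. Now use $A_t=A\beta_t+O(\delta)$ and $o_t=A(\gamma_t+\gamma_{t-1})$.

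**Part 4.** For $\gamma=O(\varepsilon)$, expansion gives $H(x,x-\gamma)=2x(1-x)+2x\gamma+O(\varepsilon^2)$. With $x=\beta_t$, it follows that

$$\gamma_{t+1}=2\varepsilon x(1-x)(1+2\varepsilon x)+O(\varepsilon^3),$$

$$\gamma_{t+1}+\gamma_{t+2}=4\varepsilon(1+\varepsilon)x(1-x)+O(\varepsilon^3).$$

The second identity is the formula for $o_{t+2}$. For $x\in[\frac1{200},\frac{199}{200}]$, the first identity and Taylor's theorem give

$$\tau(\beta_{t+1})-\tau(\beta_t)=(1-\varepsilon)(1+2\varepsilon x)+2\varepsilon(1-2x)-\varepsilon(1-2x)+O(\varepsilon^2)=1+O(\varepsilon^2).$$

Summing over the $O(1/\varepsilon)$ such steps completes the proof. ∎

### A.3 Proof of Lemma 5.3

Let $u_k,v_k$ be the initial preactivations at $x_i,x_j$, and let $U_k,V_k$ be the final ones. Superscripts $i,j$ indicate the input. With $\psi(U,V)=\sigma(U+sV)-\sigma(U)$,

$$f_{W_\infty}(x_i+sx_j)=y_i+\sum_ka_k\psi(U_k,V_k),\qquad|\psi(U,V)|\le s|V|.$$

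**Step 1: the variance.** Let $\mathcal F$ reveal the signs, the initial preactivations at all inputs except $x_j$, and the unordered set of $v_k$ in each sign class. It determines $\mathcal G(\delta)$ and all sequences $b_t$. Given $\mathcal F$, the $V_k$ are permuted uniformly and independently within the two classes.

For a uniform permutation $\pi$ of $n$ elements, $\operatorname{Var}\sum_kc_{k,\pi(k)}\le(n-1)^{-1}\sum_{k,l}c_{kl}^2$ (Hoeffding, 1951). So the conditional variance is at most $2s^2\sum_kV_k^2=O(p\varepsilon^2)$.

**Step 2: Gaussian approximation of the mean.** Let $Z_\pm$ map an initial preactivation to its final value in each class. The conditional mean is

$$y_i+\sum_\pm\pm\,p_\pm\iint\psi(Z^i_\pm(u),Z^j_\pm(v))\,dF^i_\pm(u)\,dF^j_\pm(v).$$

By Lemma A.2, $Z_\pm(z)-z$ is a step function of total variation $O(\varepsilon)$. In its first argument, $\psi$ is monotone and $1$-Lipschitz, with range of length $s|V|$. Hence the integrand has variation $O(\varepsilon(1+|v|))$ in $u$. Integration by parts shows that replacing $F^i_\pm$ by $\Phi$ changes the integral by $O(\varepsilon\delta)$.

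In its second argument, $\psi$ is $s$-Lipschitz. Replacing $F^j_\pm$ by $\Phi$ therefore costs at most $s\|F^j_\pm-\Phi\|_1+O(s\varepsilon)\|F^j_\pm-\Phi\|_\infty=O(\varepsilon\delta)$.

By part 2 of Lemma A.2, we may set the threshold of the surviving neurons to $A$ and their shift to zero, at a further cost $O(\varepsilon\delta)$. The final preactivations are then described by the measures

$$\nu_\pm(dU)=\Big[\phi(U)\mathbf 1_{U\notin(0,A]}+\sum_{1\le t\le T:\ \operatorname{sign}b_t=\mp}\phi(A_t+U)\mathbf 1_{-o_t<U\le0}\Big]dU.$$

Write $D=\nu_+-\nu_-$ and $I(\mu,\nu)=\iint\psi\,d\mu\,d\nu$. Since $p\varepsilon\delta\ge1$, the conditional mean is

$$\frac p2\big[I(D^i,\nu_+^j)+I(\nu_-^i,D^j)\big]+O(p\varepsilon\delta).\tag{5}$$

Each $D$ is supported on $[-O(\varepsilon^2),0]$. For $V$ in this range, $\psi=0$ if $U\le0$, and $\psi=sV$ if $U>A$. For $U\le0$, we have $\psi=0$ if $V\le0$, and $\psi=U+sV+\sigma(-U-sV)$ if $V>A$. So the bracket in (5) equals

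$$s\phi(A)D^i(\mathbb R)+Q(A)\!\int U\,dD^i+sQ(A)\!\int V\,dD^j+\Sigma,\tag{6}$$

where

$$\Sigma=\int\!\!\int_A^\infty\sigma(-U-sV)\phi(V)\,dV\,dD^i(U).$$

**Step 3: the first three terms of (6) are $O(\varepsilon\delta)$.** By telescoping, $|D(\mathbb R)|=|\Phi(A_T)-\Phi(A_{T-1})|=O(\delta)$.

For the moments we use a finite form of Euler–Boole summation (see Borwein et al., 2009). Let $(Sm)_t=(2m_t-m_{t-1}-m_{t+1})/4$. Shifting indices shows that every finitely supported sequence satisfies

$$\sum_t(-1)^tm_t=\sum_t(-1)^t(Sm)_t=\sum_t(-1)^t(S^3m)_t.\tag{7}$$

Up to sign, the first moment of $D$ is $\sum_t(-1)^tm_t$ with $m_t=o_t^2\int_0^1r\phi(A_t-ro_t)\,dr$. Restricting the sum to $J$ costs $O(\delta^2)$. On $J$ the sequence $m_t/\varepsilon^4$ is slow. So $S^3(m\mathbf 1_J)$ is $O(\varepsilon^{10})$ in the interior of $J$, and $O(\delta^2)$ at the boundedly many indices near its ends. By (7), the moment is

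$$O(\varepsilon^9\log(1/\zeta)+\delta^2).$$

This is $O(\varepsilon\delta)$ once $\varepsilon$ is small in terms of $c_0$.

**Step 4: the last term is a sum of two splines.** All quantities now refer to $x_i$. Layer $t$ contributes to $\Sigma$ only if $o_t>sA$. In that layer, substitute $-U=sA+(o_t-sA)r$ and $V=A+(o_t-sA)r'/s$. This gives

$$\Sigma=\pm\frac{(4\varepsilon(1+\varepsilon)A)^3}{s}\sum_t(-1)^tY_t\,\sigma(X_t)^3,\qquad X_t=\frac{o_t-sA}{4\varepsilon(1+\varepsilon)A},\tag{8}$$

where

$$Y_t=\iint_{0<r'<r<1}(r-r')\,\phi\Big(A+\frac{o_t-sA}{s}r'\Big)\,\phi\big(A_t-sA-(o_t-sA)r\big)\,dr'dr.$$

Both $X_t$ and $Y_t$ are slow on $J$, and $Y_t=1/(12\pi)+O(\varepsilon^2)$. Outside $J$ and near its ends, $X_t<0$.

By part 4 of Lemma A.2, $X_t=\beta_{t-2}(1-\beta_{t-2})-\theta(1-\theta)+O(\varepsilon^2)$. The times in (1) are $t_-=t_0+\tau(\theta)$ and $t_+=t_0+\tau(1-\theta)$. On the relevant range, $1/\tau'(x)=2\varepsilon x(1-x)(1+O(\varepsilon))$. With $\ell=2\varepsilon\theta(1-\theta)(1-2\theta)$, we obtain

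$$X_t=\ell(t-t_-)+O(\varepsilon^2)\ \text{ if }|t-t_-|\le10,\qquad X_t=\ell(t_+-t)+O(\varepsilon^2)\ \text{ if }|t-t_+|\le10.$$

Moreover, $X_t>0$ on $[t_-+1,t_+-1]$ and $X_t<0$ outside $[t_--1,t_++1]$.

Apply (7) to the sum in (8). Among the indices farther than five from both $t_\pm$, only $O(1/\varepsilon)$ contribute, each by $O(\varepsilon^6)$. The indices near $t_-$ contribute

$$\frac{\ell^3}{12\pi}\sum_t(-1)^t\big(S^3\sigma(\cdot-t_-)^3\big)_t+O(\varepsilon^4).$$

Now $(S^2\sigma(\cdot-x)^3)_t=\frac38B(t-x)$, where $B$ is the centered cubic B-spline. Explicitly, $B(x)=\frac23-x^2+\frac12|x|^3$ for $|x|\le1$, and $B(x)=\frac16\sigma(2-|x|)^3$ otherwise. Adding the at most four nonzero terms gives $\frac38\sum_t(-1)^tB(t-x)=P(x)$. By (7), the third factor $S$ does not change this sum. Since $B$ is even, the same computation applies at $t_+$. Thus

$$\sum_t(-1)^tY_t\,\sigma(X_t)^3=\frac{\ell^3}{12\pi}\big(P(t_-)+P(t_+)\big)+O(\varepsilon^4).$$

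Substituting into (8), (6) and (5) gives the stated main term. The error is $O(p\varepsilon^9+p\varepsilon\delta)=O(c_0p\varepsilon^8)$. ∎

### A.4 Proof of Theorem 5.1

Choose $c_0$ small, then $\varepsilon_0$, and set $\delta=c_0\varepsilon^7$. We may assume $\delta\ge p^{-1/2}$, since otherwise the claim is empty for large $C$. Work on $\mathcal G(\delta)$. Lemma A.2 gives convergence and the bounds on sharpness.

Over $\theta\in[1/100,1/4]$, the midpoint $\bar t=(t_-+t_+)/2$ increases by more than $2$, with derivative at most $100$. So it stays within $1/4$ of one integer on an interval of length at least $1/200$. On that interval, $P(\bar t)$ has constant sign and absolute value at least $11/128$.

The half-distance $(t_+-t_-)/2$ decreases at rate at least $1/\varepsilon$. On the same interval it therefore takes $M=\Omega(1/\varepsilon)$ consecutive integer values $m$. At these points,

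$$P(t_-)+P(t_+)=2(-1)^mP(\bar t).$$

These $M$ points are $\mathcal F$-measurable. For small $c_0$, Lemma 5.3 shows that the conditional means at them alternate in sign and have size $\Omega(p\varepsilon^8)$.

By Chebyshev's inequality, each value of the network fails to have the sign of its mean with probability $O(1/(p\varepsilon^{14}))$. By Markov's inequality, more than $M/4$ of them fail with probability of the same order. Otherwise there are at least $M/2-1$ strict sign changes.

The map $\theta\mapsto s$ is increasing and $f_W$ is positively homogeneous. So the same signs occur in the same order at the points $(x_i+sx_j)/(1+s)$ of the segment. By continuity they also occur for $W_t$ with $t$ large. A union bound over pairs completes the proof. ∎

### A.5 Proof of Theorem 5.2

Take $\delta=K'/\sqrt p$ for an arbitrarily large constant $K'$. Then $\mathcal G(\delta)$ fails with probability $O(1/K')$, so it suffices to argue on this event. For large $p$, Lemma A.1 applies in case (a) and Lemma A.2 applies in case (b). This proves convergence.

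By homogeneity and symmetry, it suffices to count the zeros of $G(\omega)=f_{W_\infty}(\omega x_i+x_j)$ on $[1,\infty)$. Almost everywhere,

$$G'(\omega)=y_i-\sum_ka_k\chi_\omega(U_k,V_k),\qquad\chi_\omega(U,V)=|U|\,\mathbf 1[UV<0,\ |V|>\omega|U|].$$

Note that

$$\chi_\omega\le|V|/\omega,\qquad\int_1^\infty\chi_\omega\,d\omega\le|V|.\tag{9}$$

The next lemma is a version of Banach's formula for level crossings.

**Lemma A.3.** There are a $\sigma$-field $\mathcal H$ and an event $\mathcal E\in\mathcal H$ with $\mathbb P(\mathcal E)\to1$, on which the following holds. If $m$ is locally absolutely continuous and is monotone on each of $M$ intervals covering $[1,\infty)$, then

$$\mathbb E[\#\{G=0\}\mid\mathcal H]\le M+\frac C{\sqrt p}\int_1^\infty|G'-m'|.$$

*Proof.* Consider the neurons with $a_k=1$ and $v_k\in[1,2]$. Pair those with $u_k>4$ with those with $u_l<-4$, in order of index, until one kind runs out. Let $\mathcal H$ reveal the pairing and all initial data, except that for each pair it reveals only $v_k+v_l$ in place of $v_k$ and $v_l$.

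Let $\mathcal E$ be the event that both inputs converge to zero residual with all $|b_t|\le1/2$, and that at least $cp$ pairs have sum in $[5/2,7/2]$. While $|b_t|\le1/2$, paired neurons stay active at $x_j$ and affect its residual only through their sums. Hence $\mathcal E\in\mathcal H$. Its probability tends to one by Lemmas A.1 and A.2 and the law of large numbers.

On $\mathcal E$ and for $\omega\ge1$, the first member of each pair is active at $\omega x_i+x_j$ and the second is inactive. So $G=G_0+\xi$, where $G_0$ is $\mathcal H$-measurable and $\xi$ is the sum of $v_k$ over first members.

Given $\mathcal H$, these $v_k$ are independent truncated Gaussians. Hence $\xi$ is log-concave with variance $\Omega(p)$. A log-concave density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The conditional distribution function $\Psi$ of $\xi$ is therefore $O(p^{-1/2})$-Lipschitz.

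Summing over the linear pieces of $G_0$, the expected number of zeros equals the total variation of $\Psi(-G_0)$. This function takes values in $[0,1]$. On a monotone piece of $m$, its variation is at most one plus twice its movement against the direction of $-m$. That movement is at most $O(p^{-1/2})\int|G'-m'|$, with the integral taken over the piece. ∎

We also use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For $p$ independent identically distributed samples $\Xi_k$ and a measurable VC-subgraph class of functions $g$ with envelope $\bar g$,

$$\mathbb E\sup_g\Big|\sum_{k=1}^p\big(g(\Xi_k)-\mathbb Eg\big)\Big|\le C\sqrt p\,\|\bar g\|_{L^2}.\tag{10}$$

Here $C$ depends only on the VC dimension. We take $\Xi_k=(a_k,u_k,v_k)$. The classes below are semialgebraic of bounded complexity, so their VC dimensions are bounded.

**Case (a).** Take $m(\omega)=y_i\omega$, so that $M=1$. By (9), the neurons with $\min(|u_k|,|v_k|)\le14\delta$ contribute $O_{\mathbb P}(p\delta)$ to $\int|G'-m'|$.

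Each remaining neuron has $U=u+a\alpha\mathbf 1_{u>0}$ and $V=v+a\alpha'\mathbf 1_{v>0}$, with common shifts $|\alpha|,|\alpha'|\le7\delta$. Consider the functions $a\chi_\omega(U,V)$, restricted to such neurons and indexed by the shifts. They have envelope $2|u|\mathbf 1[|u|\le3|v|/\omega]$, whose $L^2$ norm is $O(\omega^{-3/2})$. By (10), the centered sums contribute $O_{\mathbb P}(\sqrt p)$ after integration in $\omega$.

For fixed shifts, let $\pi_\pm$ be the restricted laws of $(U,V)$ in the two classes. They satisfy $\int|V|\,d|\pi_+-\pi_-|=O(\delta)$. By (9), the means contribute $O(p\delta)$. Hence $\int|G'-m'|=O_{\mathbb P}(\sqrt p)$. Lemma A.3 and the conditional Markov inequality prove (a).

**Case (b).** With probability tending to one, all $|u_k|$ and $|v_k|$ are at most $\Lambda=2\sqrt{\log p}$. Set aside the $O(p\delta)$ neurons that are switched off at either input at a time outside its interval $J$. By (9), they contribute $O(p\delta\Lambda)$.

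A remaining neuron with $UV<0$ survives at exactly one of the two inputs. These neurons form $n=O(\varepsilon^{-1}\log p)$ groups. Each group is specified by a sign $a$ and a rectangle for $(u,v)$ in $[-\Lambda,\Lambda]^2$. On that rectangle, $(U,V)=(u+\alpha,v+\alpha')$ lies in one quadrant, and $|\alpha|,|\alpha'|\le1$.

For $1\le\omega\le p$, replace the sum of $\chi_\omega$ over each group by

$$\frac p2\iint_{\text{rectangle}}\chi_\omega(u+\alpha,v+\alpha')\,\phi(u)\phi(v)\,du\,dv.$$

Apply (10) over all signs, rectangles and shifts, with envelope $(|v|+1)/\omega$. The total integrated error is $O_{\mathbb P}(n\sqrt p\log p)$.

Next replace $\phi$ by a Taylor polynomial of degree $O(\log p)$ with error at most $p^{-3}$ on $[-\Lambda,\Lambda]$. This adds an integrated error $o(1)$. Each integral becomes a Laurent polynomial in $\omega$ with $O(\log p)$ terms on each of at most five intervals. The breakpoints occur where the line $|V|=\omega|U|$ passes a corner of the rectangle.

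Define $m'$ on $[1,p]$ by making these replacements in $G'$ and omitting the neurons set aside. Put $m'=y_i$ for $\omega>p$. Then $m$ has $O(n\log p)$ monotone pieces.

For $\omega>p$, only neurons with $|U|\le(\Lambda+1)/p$ contribute to $G'-m'$. There are $O(p\delta)$ of them in each group, so by (9) they contribute $O(np\delta\Lambda)$. Lemma A.3 now gives $O_{\mathbb P}(n\log p)=O_{\mathbb P}(\varepsilon^{-1}\log^2p)$ zeros. ∎

### A.6 Proof of Proposition 6.1

The dynamics of the preactivations and the region counts depend on the inputs only through their Gram matrix $\Gamma$. As $d\to\infty$, $\Gamma\to I$ in probability. Couple the initializations by giving neuron $k$ the preactivation vector $\Gamma^{1/2}\mathbf z_k$, with $\mathbf z_k\sim\mathcal N(0,I_N)$.

Work on the events used above for the orthonormal run. Almost surely, its limiting preactivations are nonzero. Indeed, after the last neuron is switched off, a zero limit would impose a nontrivial affine condition on an iterate, and every iterate has a density.

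Choose $t$ so that this run is close to its limit. The first $t$ steps are continuous in $\Gamma$ at $I$. With the limiting activation pattern fixed, each step multiplies the residual vector by a matrix close to $\operatorname{diag}(1-hn^i_\infty)$, which is a strict contraction. The remaining movement is then bounded by a constant times the residual at time $t$, with a constant independent of $t$ and of $\Gamma$ near $I$. So the pattern never changes again. Thus the perturbed run converges to zero loss, and its limit is continuous in $\Gamma$ at $I$.

Strict sign changes persist, which transfers Theorem 5.1. In Lemma A.3, the kinks of $G$ are $\mathcal H$-measurable and $\xi$ has a density. So on $\mathcal E$ the limiting network is almost surely nonzero at every kink on the segment, and it is nonzero at both endpoints. Its region count is therefore locally constant in the preactivations, which transfers Theorem 5.2. ∎
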